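# On a single Hadamard product behind weighted snapshot reconstruction in DMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the formula of Drmač, Mezić and Mohr for the optimal weighted amplitudes in the dynamic mode decomposition (DMD). The modes are assumed linearly independent, and each must be nonzero at some time of positive weight; the latter is automatic in DMD when the weights are positive. Earlier derivations need one computation for the coefficient matrix of the normal equations and another for the right-hand side. We remove the second by treating each snapshot as an extra mode, active at one instant, with amplitude $-1$. The squared error is then the quadratic form of a single Hadamard product, whose first block row displays the formula. The same identity gives the accompanying bound for the scaled condition number. All statements concern exact arithmetic.

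**Keywords:** dynamic mode decomposition, Hadamard product, scaled condition number, structured least squares, Vandermonde matrix.

## 1. Introduction

The dynamic mode decomposition [10] is widely used to extract coherent structures from simulated or measured flows. From snapshots $f_1,\ldots,f_m\in\mathbb C^n$ it produces approximate eigenpairs $(\lambda_j,z_j)$ of the operator that advances the data in time. After $\ell$ pairs have been selected, one seeks amplitudes $\alpha_j$ such that

$$
f_i\approx\sum_{j=1}^{\ell} z_j\alpha_j\lambda_j^{i-1},\qquad i=1,\ldots,m. \tag{1.1}
$$

Jovanović, Schmid and Nichols [6] expressed the least squares amplitudes through a Hadamard product of two Gram matrices. Lev-Ari [7] had obtained such a formula in antenna array processing. Drmač, Mezić and Mohr [2, Theorem 3.3] extended it to weighted snapshots, for independent modes and positive weights. Their theorem is our main subject. They also explained the good numerical behavior of the formula by bounding a scaled condition number [2, Theorem 5.4], using an eigenvalue inequality quoted from [4].

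These derivations treat the model and the data as objects of different kinds, so the coefficient matrix and the right-hand side each require their own identity. However, the data already have the form of a modal expansion: the $i$th snapshot is a spatial mode whose time history is the unit impulse at time $i$. The residual of (1.1) is therefore a modal expansion too, and it suffices to know the norm of such an expansion.

The ingredients are classical. The norm identity is a form of the trace formula for Hadamard products [4, §5.1]. Bader and Kolda [1] use it for tensors stored as sums of rank-one terms, which they add by concatenating factors. Appending the right-hand side to the coefficient matrix is a familiar least squares device [3]. Our contribution is to apply the norm identity to the modes and the snapshots together, which yields the formula of [2] in exactly its stated form. We are not aware of an earlier derivation along these lines.

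In §2 we prove the norm identity. In §3 we deduce the reconstruction theorem and compare the proof with earlier ones. In §4 we obtain the condition number estimates from the same identity.

## 2. Preliminaries

We write $\circ$ for the entrywise (Hadamard) product, a bar for entrywise conjugation, and $e$ for the vector of ones. The diagonal matrix with diagonal $x$ is denoted by $\Delta_x$. In a product $Z\Delta_xY$, the columns $z_j$ of $Z$ are spatial modes, the rows of $Y=(y_{ji})$ are their time histories, and $x$ holds the amplitudes.

**Proposition 2.1.** *For all $Z\in\mathbb C^{n\times r}$, $Y\in\mathbb C^{r\times m}$ and $x\in\mathbb C^r$,*

$$
\|Z\Delta_xY\|_F^2=x^*\big[(Z^*Z)\circ\overline{YY^*}\big]x. \tag{2.1}
$$

*Proof.* Summing over the columns,

$$
\|Z\Delta_xY\|_F^2=\sum_i\Big\|\sum_j x_jy_{ji}z_j\Big\|_2^2
=\sum_{j,k}\overline{x_j}\,(z_j^*z_k)\Big(\sum_i\overline{y_{ji}}\,y_{ki}\Big)x_k. \qquad\square
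$$

## 3. Snapshot reconstruction: the data as additional modes

### 3.1. The weighted problem

Let $X=(f_1,\ldots,f_m)$, $Z=(z_1,\ldots,z_\ell)$, and $W=\operatorname{diag}(w_i)_{i=1}^m$ with $w_i\ge0$. For any $\mathbb V\in\mathbb C^{\ell\times m}$, consider

$$
\Omega^2(\alpha)\equiv\|(X-Z\Delta_\alpha\mathbb V)W\|_F^2\longrightarrow\min_{\alpha\in\mathbb C^\ell}. \tag{3.1}
$$

In DMD, $\mathbb V$ is the Vandermonde matrix with entries $\mathbb V_{ji}=\lambda_j^{i-1}$, and

$$
\Omega^2(\alpha)=\sum_{i=1}^m w_i^2\Big\|f_i-\sum_{j=1}^\ell z_j\alpha_j\lambda_j^{i-1}\Big\|_2^2 .
$$

### 3.2. The explicit solution

**Theorem 3.1** (cf. [2, Theorem 3.3]). *Suppose that $Z$ has full column rank and that $\mathbb VW$ has no zero row. Set*

$$
C=(Z^*Z)\circ\overline{\mathbb VW^2\mathbb V^*},\qquad K=\overline{\mathbb VW}\circ(Z^*XW).
$$

*Then $C$ is positive definite, and the unique solution of (3.1) is*

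$$
\alpha_\star=C^{-1}Ke. \tag{3.2}
$$

*Equivalently, if $Z=QR$ is a thin QR factorization and $G=Q^*X$, then*

$$
\alpha_\star=\big[(R^*R)\circ\overline{\mathbb VW^2\mathbb V^*}\big]^{-1}\big[\big(\overline{\mathbb VW}\circ(R^*GW)\big)e\big]. \tag{3.3}
$$

*Proof.* Put $Y=\mathbb VW$ and $F=XW$. Append the snapshots to the modes:

$$
Z\Delta_\alpha Y-F=\begin{pmatrix}Z&F\end{pmatrix}\begin{pmatrix}\Delta_\alpha&0\\0&-I_m\end{pmatrix}\begin{pmatrix}Y\\I_m\end{pmatrix}. \tag{3.4}
$$

By (2.1),

$$
\Omega^2(\alpha)=\begin{pmatrix}\alpha\\-e\end{pmatrix}^{*}
\left[\begin{pmatrix}Z^*Z&Z^*F\\F^*Z&F^*F\end{pmatrix}\circ\begin{pmatrix}\overline{YY^*}&\overline Y\\Y^T&I_m\end{pmatrix}\right]
\begin{pmatrix}\alpha\\-e\end{pmatrix}. \tag{3.5}
$$

The matrix in brackets is Hermitian, with first block row $(C\;\;K)$. If $x\ne0$, then $\Delta_xY\neq0$ because $Y$ has no zero row. Since $Z$ is injective, $x^*Cx=\|Z\Delta_xY\|_F^2>0$. Thus $C$ is positive definite, and completing the square in (3.5) gives

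$$
\Omega^2(\alpha)=(\alpha-C^{-1}Ke)^*\,C\,(\alpha-C^{-1}Ke)+\text{a term independent of }\alpha .
$$

This proves (3.2) and uniqueness. Substituting $Z^*Z=R^*R$ and $Z^*X=R^*G$ gives (3.3). $\square$

*Remark 3.2.* The hypotheses include those of [2]. For a Vandermonde matrix the first column of $\mathbb VW$ is $w_1e$, so $w_1>0$ suffices, even if some $\lambda_j$ vanish or coincide. The extension noted in [2], to an arbitrary $\mathbb V$ of full row rank with positive weights, is covered as well. The condition on the rows cannot be weakened: if row $j$ of $\mathbb VW$ is zero, then $\Omega$ does not depend on $\alpha_j$.

*Remark 3.3.* Any other modal expansion of the data may be used in (3.4). If $F=U\Delta_\sigma T$, append $U$, $-\sigma$, $T$ in place of $F$, $-e$, $I_m$. Under the hypotheses of Theorem 3.1, the same proof gives

$$
\alpha_\star=C^{-1}\big[(Z^*U)\circ\overline{YT^*}\big]\sigma .
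$$

For example, let $W=I_m$, let $X=U\Delta_\sigma\Phi^*$ be a thin singular value decomposition, and suppose $Z=UP$. The vector multiplying $C^{-1}$ then has entries

$$
\sum_k\overline{P_{kj}}\;\overline{(\mathbb V\Phi)_{jk}}\;\sigma_k=\overline{(\mathbb V\Phi\Delta_\sigma P)_{jj}},
$$

which is the right-hand side in [6, §II.B]. Hence the two forms of the right-hand side in [2] and [6] correspond to two expansions of the data, by columns and by singular vectors.

### 3.3. Relation to earlier derivations

The table lists what each derivation uses to identify the two sides of the normal equations.

| Derivation | Reformulation | Coefficient matrix | Right-hand side |
|---|---|---|---|
| [2] | QR reduction, stacking, pseudoinverse | Sum of diagonal congruences rewritten as a Hadamard product | A second sum rewritten as a Hadamard product |
| [6] | Expansion into traces | Trace identity for the quadratic term | Trace identity for the linear term |
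| [7] | Vectorization | Gram matrix of a Khatri–Rao product | Action of its adjoint on the data |
| Rank-one fit, e.g. [9, §3.2] | Least squares over a span of rank-one matrices | Their mutual inner products | Their inner products with the data |
| §3.2 | Block product (3.4) | Identity (2.1) | Already contained in (3.5) |

The rank-one fit is the shortest earlier route known to us. Its first computation is equivalent to (2.1), and the present proof dispenses with its second. That route is already brief, so the saving in length over it is small. The simplification is that one identity now accounts for the entire formula. In particular, the factor $\overline{\mathbb VW}$ in $K$ is the cross Gram matrix of the time histories and the impulses, and $e$ lists the amplitudes of the snapshots. The same identity gives definiteness, so the Schur product theorem is not needed.

## 4. Estimates of the scaled condition number

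For a positive semidefinite matrix $H$ with positive diagonal, let $H_s=(h_{jk}/\sqrt{h_{jj}h_{kk}})$. If $H_s$ is singular, set $\|H_s^{-1}\|_2=\kappa_2(H_s)=\infty$. As explained in [2, §5], the accuracy of a Cholesky-based evaluation of (3.2) is governed by $\kappa_2(C_s)$.

The next theorem is a normalized form of bounds due to Schur [11], and [2] deduces it from [4, Theorem 5.3.4]. The argument below is classical in substance. We include it to show that (2.1) also replaces that citation.

**Theorem 4.1** (cf. [2, Theorem 5.4]). *Let $A,B\in\mathbb C^{\ell\times\ell}$ be Hermitian positive semidefinite with positive diagonals, and let $C=A\circ B$. For every $i$,*

$$
\max\{\lambda_{\min}(A_s),\lambda_{\min}(B_s)\}\le\lambda_i(C_s)\le\min\{\lambda_{\max}(A_s),\lambda_{\max}(B_s)\}. \tag{4.1}
$$

*Consequently,*

$$
\|C_s^{-1}\|_2\le\min\{\|A_s^{-1}\|_2,\|B_s^{-1}\|_2\},\qquad
\kappa_2(C_s)\le\min\{\kappa_2(A_s),\kappa_2(B_s)\}. \tag{4.2}
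$$

*Equality holds throughout when $A$ or $B$ is diagonal.*

*Proof.* Factor $A_s=Z^*Z$ and $B_s=\overline{YY^*}$. The rows of $Y$ are unit vectors, so $\|\Delta_xY\|_F=\|x\|_2$. Since $C_s=A_s\circ B_s$, identity (2.1) reads $x^*C_sx=\|Z\Delta_xY\|_F^2$. Add the inequalities

$$
\lambda_{\min}(A_s)\|u\|_2^2\le\|Zu\|_2^2\le\lambda_{\max}(A_s)\|u\|_2^2
$$

over the columns $u$ of $\Delta_xY$. The result is

$$
\lambda_{\min}(A_s)\|x\|_2^2\le x^*C_sx\le\lambda_{\max}(A_s)\|x\|_2^2 .
$$

The same holds with $B_s$ in place of $A_s$, which proves (4.1) and hence (4.2).

If, say, $A$ is diagonal, then $A_s=C_s=I_\ell$. The unit diagonal of $B_s$ forces $\lambda_{\min}(B_s)\le1\le\lambda_{\max}(B_s)$, so every side of (4.1) and (4.2) equals $1$. $\square$

**Corollary 4.2** (cf. [2, Corollary 5.7]). *Under the hypotheses of Theorem 3.1, let $R_c$ be $R$ with its columns scaled to unit length, and let $Y_r$ be $\mathbb VW$ with its rows scaled to unit length. Then*

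$$
\kappa_2(C_s)\le\min\{\kappa_2(R_c)^2,\kappa_2(Y_r)^2\},
$$

*where $\kappa_2(Y_r)=\infty$ if the rows of $Y_r$ are dependent.*

*Proof.* Apply Theorem 4.1 to the two factors of $C$. Their scaled forms are $R_c^*R_c$ and $\overline{Y_rY_r^*}$. $\square$

*Remark 4.3.* The lower bound in (4.1) is zero when both factors are singular. Horn, Luo, Xu and Yang [5] and Luo and Yang [8] give bounds that can remain positive in that case. Their refinements require arguments beyond (2.1).

## 5. Concluding remarks

Once the snapshots are counted among the modes, the weighted amplitude formula of [2] can be read from one block row of one Hadamard product. The norm identity that produces this product also gives uniqueness, for independent modes with nonzero weighted time histories, and the scaled condition number bound. The augmented matrix in (3.5) serves only the proof, and there is no reason to form it in a computation. For the floating point analysis, and for QR-based solvers suited to ill-conditioned problems, we refer to [2].
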